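# A Short Proof of the Guarantees of Persistence-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chazal, Guibas, Oudot and Skraba proved that their persistence-based clustering algorithm finds, with high probability, one cluster for each prominent peak of a density, and that this cluster agrees with the upper part of the peak's basin of attraction. Their argument rests on the algebraic stability of persistence diagrams. We prove both guarantees from the definitions, with no homology and no stability theorem, by showing directly that the roots of the output clusters are the highest sample points of the basins. The proof also improves the constants and removes the hypothesis on the convexity radius.

**Key-words:** clustering, topological persistence, Rips graph, merge height, basin of attraction.

## 1 Introduction

Mode-seeking methods cluster a sample by sending each point uphill to a peak of the underlying density $f$. Left alone, they produce too many clusters, since small bumps of $f$ and accidents of sampling both create peaks. The algorithm of Chazal, Guibas, Oudot and Skraba [6, 7], now known as ToMATo, climbs in a neighborhood graph of scale $\delta$ and merges away every peak whose *prominence* is below a threshold $\tau$. Its main guarantee applies when each peak of $f$ is either noise, of prominence at most $d_1$, or signal, of prominence and height at least $d_2$. With high probability, the number of clusters is then correct [6, Theorem 4.8], and the clusters coincide with the basins of attraction above explicit levels [6, Theorem 4.9].

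The proof in [6] counts the clusters in four stages. It first imports from [5] an interleaving between the persistence modules of the density and of the graph. It then extends the algebraic stability theorem of [4] to modules interleaved only above a given level. Next it applies this extension to match the two persistence diagrams. Finally it follows five regions of the plane through the matching. Six further lemmas, which rely on the count, locate the clusters. Other proofs of diagram stability are now available [2, 10, 12], but they replace only the appeal to [4].

Rolle and Scoccola [11] later proved a general stability theorem for a flattening procedure inspired by ToMATo, in terms of interleavings of hierarchical clusterings. The multi-parameter extension of Andrianirina and Carrière [1] uses the results of [7] and [11] as tools. Closer to our method is the statistical literature on cluster trees. Chaudhuri and Dasgupta [3] compare a graph with a density through a pair of separation and connectedness lemmas. Kpotufe and von Luxburg [9] use such a pair to analyze a different pruning rule, exploiting the fact that a spurious branch is reconnected slightly lower down. Eldridge, Belkin and Wang [8] express these comparisons through *merge heights*, a language that we adopt.

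**Our contributions.** We give a self-contained proof of Theorems 4.8 and 4.9 of [6] in which the two diagrams are never compared. We know of no earlier proof of this kind. Let $v_p$ be the highest sample point in the basin of a prominent peak $p$. There are two things to check.

- From $v_p$, a path to a higher sample point has to change basins, so it descends by at least $\tau$. Hence $v_p$ remains the root of a cluster.
- From any other sample point of the basin that is not too low, there is a path to $v_p$ that descends by little more than $d_1$. Hence this point does not remain a root.

The points $v_p$ and the first observation come from [6, Lemmas 4.10–4.12], where stability is needed to know that there are no other roots. The second observation is what replaces it, and it also tells us to which cluster each point goes. For a $c$-Lipschitz density, the statements compare as follows; the notation is defined in Section 2.

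| | Theorems 4.8 and 4.9 of [6] | Theorems 4.4 and 4.5 below |
|---|---|---|
| Convexity radius | greater than $\delta$ | no condition |
| Threshold | $d_1+2c\delta<\tau<d_2-3c\delta$ | $d_1+c\delta<\tau\le d_2-c\delta$ |
| Basin of $p$ recovered above | $a_p+d_1+\frac52c\delta$ | $a_p+d_1+c\delta$ |
| Failure probability at most | $\mathcal N e^{-\frac34nc\delta\mathcal V}$ | $\mathcal N e^{-\frac78nc\delta\mathcal V}$ |

## 2 Mathematical Background

### 2.1 Manifolds, densities and Rips graphs

Let $\mathbb X$ be a Riemannian manifold, which may be non-compact and may have a boundary. The geodesic distance $d(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$. Let $f$ be a $c$-Lipschitz probability density with respect to the volume (Hausdorff) measure, where $c>0$. We call $f(x)$ the *height* of $x$, and write $\mathbb F^t=f^{-1}([t,+\infty))$.

Fix $\delta>0$. Let $\mathcal N$ be the least number of closed balls of radius $\delta/8$, with arbitrary centers, that cover $\mathbb F^{c\delta}$. Let $\mathcal V$ be the infimum of the volumes of the closed balls of radius $\delta/8$ centered in $\mathbb F^{c\delta}$. These are the quantities $\mathcal N_{\delta/8}(\mathbb F^{c\delta})$ and $\mathcal V_{\delta/8}(\mathbb F^{c\delta})$ of [6].

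The *Rips graph* $G$ of a finite set $L\subset\mathbb X$ has vertex set $L$, and two vertices are adjacent when their distance is at most $\delta$.

### 2.2 Merge heights

The *merge height* of $x,y\in\mathbb X$ is
$$m(x,y)=\sup_\gamma\ \min_{z\in\gamma}f(z),$$
where $\gamma$ runs over the paths from $x$ to $y$, and $\sup\emptyset=-\infty$. For $x,y\in L$, define $m_G(x,y)$ in the same way, using paths in $G$ and the heights of their vertices. Both functions are symmetric and at most $\min\{f(x),f(y)\}$. Concatenating paths gives
$$m(x,z)\ge\min\{m(x,y),\,m(y,z)\}.\tag{1}$$
At any point $z$ of a path of length $\ell$ from $x$ to $y$, the Lipschitz bounds from the two ends add up to $2f(z)\ge f(x)+f(y)-c\ell$. Therefore
$$m(x,y)\ge\tfrac12\big(f(x)+f(y)-c\,d(x,y)\big).\tag{2}$$

### 2.3 Prominent peaks and their basins

As in [6, §§2.2–2.3], we assume that $f$ is *tame*, meaning that the components of its superlevel-sets are generated by finitely many local maxima, called *peaks*. Thus every path-connected component of every $\mathbb F^t$ contains a peak.

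List the peaks by decreasing height, breaking ties arbitrarily, and call earlier peaks *older*. The *death time* of a peak $q$ is the largest value of $m(q,q')$ over the older peaks $q'$, or $-\infty$ if there are none. When this time is finite, $q$ is merged into an older peak $r(q)$ that attains it; which one will not matter. The *prominence* of $q$ is its height minus its death time. The persistence diagram $\mathrm D_0f$ records the height and the death time of each peak.

**Definition 2.1** *Let $d_2>d_1\ge0$. The diagram $\mathrm D_0f$ is $(d_1,d_2)$-separated if each peak either has prominence at most $d_1$, or has both prominence and height at least $d_2$.*

This is Definition 4.7 of [6] with the boundary cases allowed. We assume it from now on. Peaks of the second kind are called *prominent*, and $P$ denotes their set. For $p\in P$, put
$$a_p=\max\big(\{0\}\cup\{m(p,q):q\in P,\ q\ne p\}\big).$$
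Since $f\ge0$, this is the level $\alpha_\tau(p)$ of [6] at which $p$ first meets another prominent peak. If it never meets one, then $a_p=0$; see Remark 4.6.

For each $x\in\mathbb X$, choose a peak $q_0$ in the path-connected component of $x$ in $\mathbb F^{f(x)}$. If $f$ is a Morse function and the gradient flow takes $x$ to a peak, choose that peak. Let $\pi(x)$ be the first prominent term of the sequence $q_0,\ q_1=r(q_0),\ q_2=r(q_1),\dots$ Such a term exists, because $r$ sends every non-prominent peak to an older one. The *basin of attraction* of $p\in P$ is
$$B(p)=\pi^{-1}(p).$$
The basins partition $\mathbb X$. For $d_1<\tau\le d_2$, they agree with the basins $B_\tau(p)$ of [6, Eq. (4)] on the union of the ascending regions of the peaks. In the Morse setting of [6, §2.3] this union has full measure, so $B(p)$ and $B_\tau(p)$ almost surely contain the same sample points.

**Lemma 2.2** *For all $p\in P$ and $x\in\mathbb X$,*
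$$f(p)\ge a_p+d_2,\tag{3}$$
$$m(x,\pi(x))\ge f(x)-d_1.\tag{4}$$

**Proof.** If $q\in P$ and $q\ne p$, then $m(p,q)$ is at most the death time of the younger of the two peaks, hence at most $f(p)-d_2$. Also $0\le f(p)-d_2$. This gives (3).

For (4), we have $m(x,q_0)=f(x)$, and each $q_i$ that precedes $\pi(x)$ satisfies $m(q_i,q_{i+1})\ge f(q_i)-d_1\ge f(x)-d_1$. Now apply (1). □

## 3 Algorithm

We recall Procedures 1 and 2 of [6], with threshold $\tau>0$. The vertices of $G$ are processed by decreasing height, with ties broken once and for all. Earlier vertices are again called *older*. The processed vertices are partitioned into *entries*, and the *root* of an entry is its oldest vertex.

While a vertex $w$ is being processed, call an entry *low* if its root has height less than $f(w)+\tau$. The algorithm creates the entry $\{w\}$. If $w$ has older neighbors, it then performs three steps.

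1. It merges $\{w\}$ with the entry of a highest older neighbor.
2. For each older neighbor $u$ in turn, if the entry of $u$ is low, it merges this entry with that of $w$.
3. If the entry of $w$ is low, it merges it with the entry that has the highest root among the entries of the older neighbors.

The output *clusters* are the final entries whose roots have height at least $\tau$.

Entries never split, so a vertex that has ceased to be a root never becomes one again. By *time $t$* we mean the moment when exactly the vertices of height at least $t$ have been processed. Time therefore decreases as the algorithm runs.

**Lemma 3.1**

- (a) *If $x$ and $y$ lie in the same entry at time $t$, then $m_G(x,y)\ge t$.*
- (b) *If $v$ ever ceases to be a root, then $m_G(v,y)>f(v)-\tau$ for some older vertex $y$.*
- (c) *If $m_G(v,y)\ge t>f(v)-\tau$ for some older vertex $y$, then $v$ is not a root at time $t$.*

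**Proof.** Entries are merged only along edges, so each is connected in $G$. This gives (a).

Each merge involves a low entry. So if $v$ loses its place to an older root $y$ while $w$ is being processed, then $f(v)<f(w)+\tau$. By (a), $m_G(v,y)\ge f(w)>f(v)-\tau$, which is (b).

For (c), suppose that $v$ is the root of an entry $E$ at time $t$. Then $y\notin E$, so a path from $v$ to $y$ with heights at least $t$ has an edge with exactly one end in $E$. Call its older end $u$ and its younger end $w$. Just after $w$ was processed, $u$ and $w$ were in different entries. The entry of $u$ was not low, or step 2 would have merged them. Hence, by step 3, the entry of $w$ was not low either. But one of these two entries is contained in $E$, where all heights are at most $f(v)<t+\tau\le f(w)+\tau$. This is a contradiction. □

## 4 Theoretical Guarantees

In this section $L$ consists of $n$ independent samples from $f$. We write $\eta=c\delta/2$ and assume that
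$$d_1+2\eta<\tau\le d_2-2\eta.\tag{5}$$

### 4.1 Overview

Let $v_p$ denote the oldest vertex in $B(p)$. We shall see that, with high probability, it exists for every $p\in P$ and the following two statements hold.

**Result 1 (Theorem 4.4)** *The roots of the output clusters are exactly the vertices $v_p$.*

**Result 2 (Theorem 4.5)** *Above the level $a_p+d_1+c\delta$, the cluster of $v_p$ consists of the sample points of $B(p)$.*

Randomness enters only in Section 4.2. Section 4.3 carries Lemma 2.2 over to the graph, and Sections 4.4 and 4.5 combine the outcome with Lemma 3.1.

### 4.2 Sampling a superlevel-set

Call $L$ *dense* if every point of $\mathbb F^{c\delta}$ is within distance $3\delta/8$ of $L$. The next lemma is the union bound of [6, Lemma 4.3], with the balls recentered in $\mathbb F^{c\delta}$ so that the definition of $\mathcal V$ applies to them.

**Lemma 4.1** *The set $L$ is dense with probability at least $1-\mathcal Ne^{-\frac78nc\delta\mathcal V}$.*

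**Proof.** We may assume $\mathcal N<\infty$. Pick a point $z_i\in\mathbb F^{c\delta}$ in each ball of a smallest cover. Every point of $\mathbb F^{c\delta}$ is within $\delta/4$ of some $z_i$, so it suffices that $L$ meet the ball of radius $\delta/8$ around each $z_i$. On such a ball $f\ge\frac78c\delta$, so $L$ misses it with probability at most $e^{-\frac78nc\delta\mathcal V}$. Sum over $i$. □

### 4.3 Merge heights in the Rips graph

We begin with a separation and connectedness lemma of the kind used in [3, 9]. It plays the part that the interleaving of [5] plays in [6].

**Lemma 4.2** *Let $L$ be dense and $x,y\in L$. Then $m_G(x,y)\le m(x,y)+\eta$. If $m(x,y)>2\eta$, then also $m_G(x,y)\ge m(x,y)-\eta$.*

**Proof.** By (2), each edge $uv$ of $G$ satisfies $m(u,v)\ge\min\{f(u),f(v)\}-\eta$. Applying (1) along a path in $G$ gives the first claim.

For the second, let $2\eta<t<m(x,y)$ and take a path from $x$ to $y$ in $\mathbb F^t\subseteq\mathbb F^{c\delta}$. Choose points $x=z_0,\dots,z_k=y$ on it with consecutive distances at most $\delta/4$. Let $u_i$ be a point of $L$ nearest to $z_i$. Then $u_0=x$, $u_k=y$, and
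$$d(u_i,u_{i+1})\le\tfrac38\delta+\tfrac14\delta+\tfrac38\delta=\delta,\qquad f(u_i)\ge t-\tfrac38c\delta\ge t-\eta.$$
Thus $m_G(x,y)\ge t-\eta$. Let $t$ tend to $m(x,y)$. □

The next lemma says that, in the graph, each basin is well connected, is separated from the other basins, and contains a high vertex.

**Lemma 4.3** *Let $L$ be dense, $p\in P$, $x,y\in L$, and $h=\min\{f(x),f(y)\}$.*

- (i) *If $x$ and $y$ both lie in $B(p)$ and $h>d_1+2\eta$, then $m_G(x,y)\ge h-d_1-\eta$.*
- (ii) *If exactly one of them lies in $B(p)$ and $h>a_p+d_1$, then $m_G(x,y)\le a_p+\eta$.*
- (iii) *Some vertex in $B(p)$ has height at least $a_p+d_2-\eta$.*

**Proof.** (i) Going through $p$, we get $m(x,y)\ge h-d_1>2\eta$ from (1) and (4). Apply Lemma 4.2.

(ii) Exactly one of $\pi(x),\pi(y)$ equals $p$. So (1) and (4) give
$$a_p\ge m(\pi(x),\pi(y))\ge\min\{h-d_1,\ m(x,y)\}.$$
As $h-d_1>a_p$, it follows that $m(x,y)\le a_p$. Apply Lemma 4.2.

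(iii) Since $f(p)\ge d_2>c\delta$, there is a vertex $u$ with $d(p,u)\le\delta/2$. By (2), the Lipschitz condition and (3),
$$f(u)\ge m(p,u)\ge f(p)-\eta\ge a_p+d_2-\eta.$$
Then (1), (4) and (5) give $m(p,\pi(u))\ge a_p+d_2-\eta-d_1>a_p$. By the definition of $a_p$, this forces $\pi(u)=p$. □

### 4.4 Counting the clusters

**Theorem 4.4** *Let $f$ be a tame $c$-Lipschitz probability density on a Riemannian manifold, with $(d_1,d_2)$-separated diagram. Let $\delta>0$ and $d_1+c\delta<\tau\le d_2-c\delta$. Run the algorithm on a set $L$ of $n$ independent samples from $f$. Whenever $L$ is dense, and hence with probability at least $1-\mathcal Ne^{-\frac78nc\delta\mathcal V}$, the roots of the output clusters are exactly the vertices $v_p$, $p\in P$. In particular, there are as many clusters as peaks of prominence at least $d_2$.*

**Proof.** By Lemma 4.3(iii) and (5), each $v_p$ exists and satisfies $f(v_p)\ge a_p+\eta+\tau$. Any older vertex $y$ lies outside $B(p)$, so Lemma 4.3(ii) gives
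$$m_G(v_p,y)\le a_p+\eta\le f(v_p)-\tau.$$
By Lemma 3.1(b), $v_p$ remains a root to the end. Its entry is output because $f(v_p)\ge\tau$. The $v_p$ are distinct because the basins are disjoint.

Now let $x$ be any other vertex with $f(x)>d_1+2\eta$. The vertex $v_{\pi(x)}$ is older than $x$ and lies in the same basin. By Lemma 4.3(i),
$$m_G(x,v_{\pi(x)})\ge f(x)-d_1-\eta>f(x)-\tau.$$
Lemma 3.1(c) therefore yields the following.

> (∗) A vertex $x$ with $f(x)>d_1+2\eta$ that is not one of the $v_p$ has ceased to be a root by time $f(x)-d_1-\eta$.

The root of an output cluster has height at least $\tau>d_1+2\eta$, so it is one of the $v_p$. □

### 4.5 Recovering the basins of attraction

Write $C(p)$ for the output cluster with root $v_p$.

**Theorem 4.5** *Under the hypotheses of Theorem 4.4, whenever $L$ is dense, and hence with the same probability bound,*
$$C(p)\cap\mathbb F^\alpha=B(p)\cap L\cap\mathbb F^\alpha\qquad\text{for all }p\in P\text{ and all }\alpha>a_p+d_1+c\delta.$$

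**Proof.** Let $x\in L\cap\mathbb F^\alpha$ and put $t=f(x)-d_1-\eta$, so that $t>a_p+\eta$. Let $y$ be the root of the entry of $x$ at time $t$. Then $f(y)\ge f(x)>d_1+2\eta$, and $y$ is still a root at time $t\le f(y)-d_1-\eta$. By (∗), $y=v_q$ for some $q\in P$. Entries never split, so $x\in C(q)$.

By Lemma 3.1(a), $m_G(x,v_q)\ge t>a_p+\eta$. Both vertices have height greater than $a_p+d_1$, so Lemma 4.3(ii) shows that $B(p)$ contains both of them or neither. Therefore
$$x\in B(p)\iff v_q\in B(p)\iff q=p\iff x\in C(p).\qquad\square$$

**Remark 4.6** If $p$ never meets another prominent peak, the definition in [6] assigns no value to $\alpha_\tau(p)$. We have used $0$, and the statement would be false with $-\infty$. For example, the Cauchy density on $\mathbb R$ has a single basin, the whole line. With probability tending to $1$ as $n\to\infty$, the rightmost sample is an isolated vertex of height less than $\tau$, and so belongs to no cluster.

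## 5 Working with an Estimated Density

In practice the algorithm receives estimated heights, a situation discussed in [6, §5]. The same proof covers it.

**Corollary 5.1** *Let $L$ be dense, and run the algorithm with heights $\tilde f$ such that $|\tilde f-f|\le\xi$ on $L$. If $d_1+c\delta+3\xi<\tau\le d_2-c\delta-2\xi$, then the output consists of one cluster $C(p)$ for each $p\in P$. A vertex $x$ with $\tilde f(x)>a_p+d_1+c\delta+3\xi$ lies in $C(p)$ if and only if it lies in $B(p)$.*

**Proof.** Passing from $f$ to $\tilde f$ changes the heights of the vertices, and hence $h$ and the finite values of $m_G$, by at most $\xi$. So the three assertions of Lemma 4.3 hold for the new heights once $d_1$ and $\eta$ are replaced by $d_1+\xi$ and $\eta+\xi$. After this replacement, (5) is the present hypothesis on $\tau$. The proofs of Theorems 4.4 and 4.5 use only these assertions, (5), the inequality $a_p\ge0$, and Lemma 3.1, which holds for arbitrary heights. They therefore apply unchanged. □

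## 6 Conclusion

Both clustering guarantees follow from the two inequalities of Lemma 2.2, once paths have been moved between the manifold and the graph. The only geometric fact used is that distances are infima of lengths of paths, which is why the convexity radius plays no role.

We have neither used nor reproved the approximation of the whole persistence diagram [6, Theorem 4.5]. That result holds without any separation hypothesis and remains useful for choosing $\tau$ from the data, but the correctness of the clusters does not depend on it.
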